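# The limits of inverse-variance weighting in factorial designs with two units per cell

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the effects aliased with a target effect are zero, each of the $J$ cosets of a two-level factorial design estimates the target. With a fixed number of factors, inverse-variance weighting then replaces the arithmetic mean of the cosets' average cell variances by their harmonic mean in the estimated variance. We determine how much of this gain any estimator can keep when the outcomes are bounded, each cell has two units, and both $J$ and the number $M$ of cells per coset grow. Every average cell variance can still be estimated consistently. Yet, when these variances follow a smooth positive density on an interval, the harmonic mean is attainable in the minimax sense if and only if $J/M\to0$. The minimax risk jumps at $J=M,M^3,M^5,\ldots$, and we find its exact limit between the jumps. Its worst-case ratio to the harmonic-mean risk is $5/2$ after the first jump and increases to $8/3+2\pi/\sqrt{27}\approx3.876$. A randomly chosen half fraction with the same number of units attains the harmonic mean at every growth rate.

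*Keywords:* design-based inference; fractional factorial design; incidental parameters; minimax lower bound.

## 1. Introduction

A defining contrast subgroup with $p$ generators divides the $2^K$ cells of a factorial design into $J=2^p$ cosets of $M=2^{K-p}$ cells. Working in the design-based framework of Dasgupta, Pillai and Rubin (2015) and Pashley and Bind (2023), Chen (2026) compared running one coset with running all of them. Under the assumption that the aliased effects are zero, Chen combined the coset contrasts of the full design with estimated inverse-variance weights. With $N$ units, $N$ times the estimated variance tends to four times the harmonic mean of the average cell variances. The saturated estimator and the average fraction both give the arithmetic mean.

That limit keeps $K$ fixed, so the cells become large. Fractions are usually considered in the opposite situation, where the full design leaves very few units per cell. We study the smallest full design that Chen's definitions allow, with two units per cell, and let $J$ and $M$ grow. Each weight is then estimated from $2M\to\infty$ units, so one might expect a bias correction to preserve the harmonic mean.

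Earlier work identifies two difficulties with estimated weights. When groups have bounded size, their variances cannot be estimated consistently (Neyman and Scott, 1948). Under skewness, estimated weights are also correlated with the quantities they weight (Carroll and Cline, 1988). The closest work on growing groups is by Guerre and Wang (2026), who show that the resulting bias restricts how many estimators a weighted average can combine. That restriction concerns particular estimators. Remedies include sample splitting (Gu and Chen, 2023) and, in likelihood models, estimating functions orthogonal to high order (Waterman and Lindsay, 1996; Bonhomme, Jochmans and Weidner, 2026). In the design-based literature, Li and Ding (2017) and Shi and Ding (2022) give limit theory with many cells. Hull (2026) and Sudijono, Dobriban and Tchetgen Tchetgen (2026) give minimax results for two arms. To our knowledge, none of this work shows that the bias from consistently estimated weights must cost first-order precision.

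This article proves that it must, and computes the cost. Consider bounded outcomes and zero aliased effects, with average cell variances that follow a smooth positive density on an interval. No estimator attains the harmonic mean uniformly unless $J/M\to0$. Beyond that point, the minimax risk rises in infinitely many steps, located at $p/K=1/2,3/4,5/6,\ldots$. We give matching lower and upper bounds, including the constant, strictly between consecutive steps. The lower bound holds even for binary outcomes, and it also limits the width of confidence intervals. Finally, discarding half of the cosets at random and using four units per cell removes the loss. Thus, a fraction can have a smaller worst-case risk than every estimator under the full design.

## 2. Setup

### 2.1 Factorial effects and cosets

We follow the notation of Chen (2026). Unit $i\in\{1,\ldots,N\}$ has a fixed potential outcome $Y_i(z)$ in cell $z\in\{-1,+1\}^K$. For a nonempty word $k\subseteq\{1,\ldots,K\}$, let
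$$g_k(z)=\prod_{l\in k}z_l,\qquad \tau(k)=\frac1{2^{K-1}N}\sum_z\sum_{i=1}^Ng_k(z)Y_i(z).$$
Words are multiplied by symmetric difference. Let $G$ be a subgroup of $J$ words. Its cosets $\mathcal C_1,\ldots,\mathcal C_J$ are the maximal sets of cells on which every $g_w$, $w\in G$, is constant. The value of $g_w$ on $\mathcal C_j$ is $\chi_j(w)$.

Fix a target $k\notin G$. Put $W_i(z)=g_k(z)Y_i(z)$, $\mu(z)=N^{-1}\sum_iW_i(z)$ and $\theta=\tau(k)/2$.

**Assumption 1.** $\tau(kw)=0$ for all $w\in G\setminus\{\emptyset\}$.

The vectors $\{\chi_j(w)\}_j$, $w\in G$, are an orthogonal basis of $\mathbb R^J$. Hence Assumption 1 is equivalent to
$$\frac1M\sum_{z\in\mathcal C_j}\mu(z)=\theta,\qquad j=1,\ldots,J.\tag{2.1}$$
Let $S^2(z)$ be the variance of $Y_1(z),\ldots,Y_N(z)$ with divisor $N-1$. The average cell variance of coset $j$ is $a_j=M^{-1}\sum_{z\in\mathcal C_j}S^2(z)$.

### 2.2 Designs and estimators

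**Definition 1 (Designs).** Let $N=2JM$. The full design $\mathcal D$ places two units in every cell by complete randomization. The half fraction $\mathcal D_{\rm half}$ first draws a uniform word $w\in G\setminus\{\emptyset\}$ and an independent uniform sign $\varsigma$. It then places four units, by complete randomization, in every cell of the cosets indexed by $\mathcal J=\{j:\chi_j(w)=\varsigma\}$.

Label the units in each cell at random, and write $W_{z1},W_{z2},\ldots$ for their observed values of $W$. Let $\widehat\theta$ be the mean of all $N$ observed values. Under $\mathcal D$, the saturated estimator is $2\widehat\theta$. With $\varepsilon=(2M)^{-1/2}$, define under $\mathcal D$
$$X_j(\vartheta)=\varepsilon\sum_{z\in\mathcal C_j}(W_{z1}+W_{z2}-2\vartheta),\quad D_j=\varepsilon\sum_{z\in\mathcal C_j}(W_{z1}-W_{z2}),\quad \widehat a_j=\varepsilon^2\sum_{z\in\mathcal C_j}(W_{z1}-W_{z2})^2.$$
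Here $\widehat a_j$ is the average sample variance on coset $j$.

Define Hermite polynomials by $\exp(tx-at^2/2)=\sum_rt^r\mathrm{He}_r(x;a)/r!$. For a polynomial weight function $\lambda$ and an order $m\in\{0,1,\ldots,\infty\}$, let
$$\psi(x,a)=\sum_{r=0}^m\frac{\lambda^{(r)}(a)}{(2r)!}\,\mathrm{He}_{2r+1}(x;a).\tag{2.2}$$
This is a polynomial in $(x,a)$. Let $\Psi(x,d)$ be obtained from it by replacing each power $a^l$ with $d^{2l}/(2l-1)!!$.

**Definition 2 (Estimators).** Under $\mathcal D$, let $F_j(\vartheta)$ be the average of $\Psi\{X_j(\vartheta),D_j\}$ over the $2^M$ labelings of coset $j$, and set
$$\widehat\tau_{m,\lambda}=2\widehat\theta+\frac{2\varepsilon}J\sum_{j=1}^JF_j(\widehat\theta).$$
Under $\mathcal D_{\rm half}$, let $\overline W_{jl}=M^{-1}\sum_{z\in\mathcal C_j}W_{zl}$. Let $\widehat a_{j,-l}$ be the average sample variance on $\mathcal C_j$ after removing the units labeled $l$, and set
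$$\widehat\tau_{{\rm half},\lambda}=2\widehat\theta+\frac1J\sum_{j\in\mathcal J}\sum_{l=1}^4\lambda(\widehat a_{j,-l})(\overline W_{jl}-\widehat\theta).$$

Up to $O(1/M)$ in its coefficients, $F_j(\vartheta)$ equals $\psi\{X_j(\vartheta),\widehat a_j\}$. For $m=0$, we have $\psi=\lambda(a)x$, which gives a one-step weighted average of the coset contrasts. For $m=1$,
$$\psi(x,a)=\lambda(a)x+\tfrac12\lambda'(a)(x^3-3ax).$$
The estimator under $\mathcal D_{\rm half}$ uses ordinary cross-fitting.

## 3. Variance bounds

Let $H$ be a distribution with compact support in $(0,1)$, representing the distribution of the $a_j$. We call $H$ *smooth* if it is supported on a compact interval on which it has a positive $C^\infty$ density. If $X\sim\mathcal N(0,a)$, the variance of $\psi(X,a)$ is
$$\sigma_m^2(a;\lambda)=\sum_{r=0}^m\frac{2r+1}{(2r)!}\,a^{2r+1}\{\lambda^{(r)}(a)\}^2 .$$
Define
$$V_m(H)=\inf\left\{\int\sigma_m^2(a;\lambda)\,dH(a):\ \lambda\text{ a polynomial},\ \int\lambda\,dH=1\right\},\tag{3.1}$$
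and put $\overline a=\int a\,dH$ and $\Gamma_m=\sum_{r=0}^m(2r+1)/\binom{2r}r$.

**Proposition 1.** *(i) $V_0(H)=(\int a^{-1}dH)^{-1}$. The bound $V_m(H)$ is nondecreasing in $m$, and $V_m(H)\le\min\{\overline a,\Gamma_mV_0(H)\}$ for every $m\le\infty$.*

*(ii) If $H$ is smooth, then $V_0(H)<V_1(H)<V_2(H)<\cdots<V_\infty(H)<\overline a$.*

*(iii) Let $H$ be uniform on $[a_-,a_+]\subset(0,1)$, and put $T=\log(a_+/a_-)$. For every $m\le\infty$, $V_m(H)/V_0(H)\to\Gamma_m$ as $T\to\infty$. With $\kappa=(5/3)^{1/2}$,*
$$\frac{V_1(H)}{V_0(H)}=\frac52\left\{1+\frac{3\tanh(\kappa T/2)}{\kappa T}\right\}^{-1}.\tag{3.2}$$

The proof is in §S1. The bounds lie between the harmonic and arithmetic means, and each new order charges for one more derivative of the weight function. Parts (i) and (iii) give $\sup_HV_m(H)/V_0(H)=\Gamma_m$. In particular,
$$\Gamma_1=\frac52,\qquad\Gamma_4=\frac{1601}{420},\qquad\Gamma_\infty=\frac83+\frac{2\pi}{\sqrt{27}},$$
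where the last value follows from the central binomial series in Lehmer (1985).

## 4. Minimax risk

### 4.1 Assumptions

For $\eta>0$, let $\mathcal P_N(H,\eta)$ be the set of tables $\{Y_i(z)\}$ that satisfy three conditions:

- every entry lies in $[-1,1]$;
- Assumption 1 holds;
- the empirical distribution of $a_1,\ldots,a_J$ is within Wasserstein-1 distance $\eta$ of $H$.

The minimax risk of the full design is
$$R_N(H,\eta)=\inf_{\widehat\tau}\ \sup_{\mathcal P_N(H,\eta)}N\,\mathbb E\{\widehat\tau-\tau(k)\}^2.$$
The expectation is over $\mathcal D$. The infimum is over all functions of the assignment and the observed outcomes, which may depend on $H$ and $\eta$.

**Assumption 2.** Both $J\to\infty$ and $M\to\infty$.

**Assumption 3.** One of the following holds, and it defines the order $m$.

(a) $J/M\to0$, and $m=0$.

(b) For an odd integer $q\ge1$, $J/M^q\to\infty$ and $J/M^{q+2}\to0$, and $m=(3q-1)/2$.

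(c) $J/M^q\to\infty$ for every $q$, and $m=\infty$.

If $p/K$ has a limit in $(0,1/2)$, $(1/2,3/4)$, $(3/4,5/6)$ or $(5/6,7/8)$, the order is $0$, $1$, $4$ or $7$, respectively.

### 4.2 The full design

**Theorem 1.** *Let $H$ have compact support in $(0,1)$, and suppose that Assumptions 2 and 3 hold.*

*(i) For every $\eta>0$, $\liminf_NR_N(H,\eta)\ge4V_m(H)$. This remains true if all potential outcomes are known to be $\pm1$.*

*(ii) For every polynomial $\lambda$ with $\int\lambda\,dH=1$,*
$$\lim_{\eta\downarrow0}\limsup_N\sup_{\mathcal P_N(H,\eta)}N\,\mathbb E\{\widehat\tau_{m,\lambda}-\tau(k)\}^2\le4\int\sigma_m^2(a;\lambda)\,dH(a).$$
*Consequently,*
$$\lim_{\eta\downarrow0}\liminf_NR_N(H,\eta)=\lim_{\eta\downarrow0}\limsup_NR_N(H,\eta)=4V_m(H).$$

*(iii) Fix $\eta>0$ and $0<\alpha<1$, and let $z_{\alpha/2}$ be the upper $\alpha/2$ normal quantile. Suppose that, uniformly over $\mathcal P_N(H,\eta)$, an interval under $\mathcal D$ has asymptotic coverage at least $1-\alpha$ and has half-width at most $z_{\alpha/2}(4V/N)^{1/2}$ with probability tending to one. Then $V\ge V_m(H)$.*

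Part (ii) is proved in §S3, and parts (i) and (iii) in §S4. The first step has a simple explanation. Skewness correlates $X_j(\theta)$ with $\widehat a_j$, which gives $\lambda(\widehat a_j)X_j(\theta)$ a bias of order $M^{-1/2}$. This exceeds the noise $J^{-1/2}$ once $J\gg M$. Two observations per cell do not reveal the average third central moment when the cell means are unknown. It must instead be learned from the skewness of the coset contrasts themselves, and the error in doing so is of first order. The cubic term of (2.2) makes this correction and adds $\tfrac32a^3\lambda'(a)^2$ to the variance. Part (i) shows that no cheaper correction exists, at this step or any later one.

The next result also covers the boundary case in which $J/M$ is constant.

**Corollary 1.** *Let $H$ be smooth and suppose that Assumption 2 holds. If $\liminf J/M>0$, there is $c>0$ such that $\liminf_NR_N(H,\eta)\ge4V_0(H)+c$ for every $\eta>0$. Hence $\lim_{\eta\downarrow0}\limsup_NR_N(H,\eta)=4V_0(H)$ if and only if $K-2p\to\infty$.*

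The proof is in §S4.6.

### 4.3 The half fraction

**Theorem 2.** *Let $H$ have compact support in $(0,1)$, and suppose that Assumption 2 holds. Under $\mathcal D_{\rm half}$, for every polynomial $\lambda$ with $\int\lambda\,dH=1$,*
$$\lim_{\eta\downarrow0}\limsup_N\sup_{\mathcal P_N(H,\eta)}N\,\mathbb E\{\widehat\tau_{{\rm half},\lambda}-\tau(k)\}^2\le4\int a\lambda(a)^2\,dH(a).$$
*The infimum of the right-hand side over $\lambda$ is $4V_0(H)$.*

The proof is in §S3.4. With four units in a cell, one can be held out while the others estimate the variance. With two units this is impossible. By Corollary 1, the half fraction has a strictly smaller limiting minimax risk than the full design whenever $H$ is smooth and $\liminf J/M>0$. Under Assumption 3, the ratio is at least $V_m(H)/V_0(H)$, which can be arbitrarily close to $\Gamma_m$. This advantage differs from the one in Theorem 1 of Chen (2026), which arises from variation of the aliased effects across units.

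## 5. Numerical illustration

Table 1 evaluates (3.2). It reports limiting values and is not a simulation.

*Table 1. Minimax risk for uniform $H$ when $M\ll J\ll M^3$. The last column is $(\overline a-V_1)/(\overline a-V_0)$.*

| $a_+/a_-$ | Arithmetic mean, $\overline a/V_0$ | Best possible, $V_1/V_0$ | Share of the gain kept |
|---:|---:|---:|---:|
| 4 | 1.155 | 1.138 | 11% |
| 10 | 1.407 | 1.308 | 24% |
| 100 | 2.349 | 1.664 | 51% |

When the average cell variances range over a factor of ten, three quarters of the gain from known weights is unavailable under the full design.

## 6. Discussion

With two units per cell, the attainable gain from weighting depends on the number of cosets relative to their size, even though every weight is consistently estimable. The results of Chen (2026), which keep $K$ fixed, are unaffected. We have not determined the exact risk when $J/M^q$ tends to a positive constant for an odd $q$. Our upper bounds use $H$ to choose $\lambda$, and they concern mean squared error rather than interval coverage. Choosing $\lambda$ from the data, constructing intervals that meet Theorem 1(iii), and adjusting for covariates remain to be studied.

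## References

Bonhomme, S., Jochmans, K., and Weidner, M. (2026). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

Carroll, R. J., and Cline, D. B. H. (1988). An asymptotic theory for weighted least-squares with weights estimated by replication. *Biometrika*, 75, 35–43.

Chen, X. (2026). The precision of fractional factorial designs under randomization. arXiv:2611.01949.

Dasgupta, T., Pillai, N. S., and Rubin, D. B. (2015). Causal inference from $2^K$ factorial designs by using potential outcomes. *Journal of the Royal Statistical Society B*, 77, 727–753.

Godsil, C., and Royle, G. (2001). *Algebraic Graph Theory*. Springer.

Gu, J., and Chen, S. X. (2023). Distributed statistical inference under heterogeneity. *Journal of Machine Learning Research*, 24. See also arXiv:2209.06482.

Guerre, E., and Wang, Y. (2026). Aggregating many estimators using estimated weights. arXiv:2609.19415.

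Hull, P. (2026). Robust experimental design and estimation with bounded potential outcomes. arXiv:2608.09812.

Lehmer, D. H. (1985). Interesting series involving the central binomial coefficient. *American Mathematical Monthly*, 92, 449–457.

Li, X., and Ding, P. (2017). General forms of finite population central limit theorems with applications to causal inference. *Journal of the American Statistical Association*, 112, 1759–1769.

Neyman, J., and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica*, 16, 1–32.

Pashley, N. E., and Bind, M.-A. C. (2023). Causal inference for multiple treatments using fractional factorial designs. *Canadian Journal of Statistics*, 51, 444–468.

Ritov, Y., and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *Annals of Statistics*, 18, 925–938.

Shi, L., and Ding, P. (2022). Berry–Esseen bounds for design-based causal inference with possibly diverging treatment levels and varying group sizes. arXiv:2209.12345.

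Sudijono, T., Dobriban, E., and Tchetgen Tchetgen, E. (2026). Sharp minimax theory for randomized experiments. arXiv:2608.13822.

van der Vaart, A. W., and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Waterman, R. P., and Lindsay, B. G. (1996). Projected score methods for approximating conditional scores. *Biometrika*, 83, 1–13.

# Supplementary Material

Throughout, $c$ and $C$ are positive constants that do not depend on $N$, and $Z,Z'$ are independent standard normal variables.

## S1. The variational problem

### S1.1 Three lemmas

Write $\mathcal E_m(\lambda)=\int\sigma_m^2(a;\lambda)\,dH$. For smooth $H$ with density $h$ on the interval $I$, let $\mathcal W_m$ be the space of functions on $I$ that have weak derivatives of all finite orders $r\le m$ and satisfy $\mathcal E_m<\infty$.

**Lemma S1.** *If $H$ is smooth and $m\le\infty$, then $V_m(H)(\int\lambda\,dH)^2\le\mathcal E_m(\lambda)$ for every $\lambda\in\mathcal W_m$.*

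*Proof.* For finite $m$, $\mathcal W_m$ is the usual Sobolev space on $I$ with an equivalent norm, and polynomials are dense in it.

Let $m=\infty$. The union $\mathcal O$ of the open complex discs with center $a$ and radius $a/2$, for $a\in I$, is convex. By Runge's theorem, a function holomorphic near $\overline{\mathcal O}$ is a uniform limit of polynomials on a slightly larger convex set. Cauchy's estimates and $\binom{2r}r\ge4^r/(2r+1)$ show that $\sigma_\infty^2$ of the approximation error tends to zero uniformly on $I$. The inequality therefore holds for such functions.

Now take $\lambda\in\mathcal W_\infty$. On a subinterval with left endpoint $a'$, the bound $(2r)!\le4^r(r!)^2$ gives $\|\lambda^{(r)}\|_2\le Cr!(2/a')^r$. Sobolev's inequality then gives $\sup|\lambda^{(r)}|\le C(r+1)!(2/a')^r$ there. Thus $\lambda$ is analytic on $I$, its Taylor series at $a$ has radius at least $a/2$, and it extends holomorphically to $\mathcal O$.

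Let $a^*$ be the midpoint of $I$. For $0<\rho<1$, put $a_\rho=\rho a+(1-\rho)a^*$ and $\lambda_\rho(a)=\lambda(a_\rho)$. By convexity, $\lambda_\rho$ is holomorphic near $\overline{\mathcal O}$. Since $\rho a\le a_\rho$,
$$\mathcal E_\infty(\lambda_\rho)\le\rho^{-2}\sup_{a\in I}\frac{h(a)}{h(a_\rho)}\ \mathcal E_\infty(\lambda).$$
Apply the inequality to $\lambda_\rho$ and let $\rho\uparrow1$. ∎

**Lemma S2.** *Let $H$ be smooth, $m\le\infty$ and $\delta>0$. There are a finite $m'\le m$ and functions $c_1,\ldots,c_{m'}\in C_c^\infty(\operatorname{int}I)$ such that, with $c_0=h-\sum_{r=1}^{m'}(-1)^r(2r+1)c_r^{(r)}$,*
$$\sum_{r=0}^{m'}(2r+1)!\int_I\frac{c_r(a)^2}{a^{2r+1}h(a)}\,da\le\frac1{V_m(H)}+\delta.\tag{S1.1}$$

*Proof.* Consider the Hilbert space of sequences $(c_r)_{r\le m}$ whose squared norm is the sum in (S1.1), extended to $m$. For $r\ge1$ and $f\in C_c^\infty(\operatorname{int}I)$, form the sequence with $f$ in position $r$, $-(-1)^r(2r+1)f^{(r)}$ in position $0$, and zeros elsewhere. Let $c^*$ be the component of $(h,0,0,\ldots)$ orthogonal to all these sequences. It suffices to prove $\|c^*\|^2\le1/V_m(H)$.

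Put $\lambda_r=(2r+1)!\,c_r^*/(a^{2r+1}h)$. Orthogonality says that $\lambda_r=(2r+1)\lambda_0^{(r)}$ weakly, so $\|c^*\|^2=\mathcal E_m(\lambda_0)$. Also,
$$\|c^*\|^2=\langle c^*,(h,0,\ldots)\rangle=\int\lambda_0\,dH.$$
Lemma S1 now gives $V_m(H)\|c^*\|^4\le\|c^*\|^2$. ∎

**Lemma S3.** *For every $H$, $m\le\infty$ and $\delta>0$, some smooth $H'$ within Wasserstein distance $\delta$ of $H$ satisfies $1/V_m(H')\le1/V_m(H)+\delta$.*

*Proof.* Since $1/V_m(H)=\sup_\lambda\int\{2\lambda(a)-\sigma_m^2(a;\lambda)\}\,dH$, the map $H\mapsto1/V_m(H)$ is convex. Rescaling $a$ by a factor $\rho$ multiplies $V_m$ by $\rho$. Average the rescalings of $H$ against a $C^\infty$ density for $\rho$ supported near $1$. Then mix in a small multiple of the uniform distribution on a compact subinterval of $(0,1)$ containing the resulting support. The mixture is smooth, and convexity gives the bound. ∎

### S1.2 Proof of Proposition 1

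For part (i), monotonicity is immediate, and $\lambda=1$ gives $V_m\le\overline a$. The Cauchy–Schwarz inequality gives $V_0\ge a_{\rm h}:=(\int a^{-1}dH)^{-1}$. The function $\lambda=a_{\rm h}/a$ satisfies the constraint and has $\sigma_m^2=\Gamma_ma_{\rm h}^2/a$. It can be approximated by polynomials as in Lemma S1, with $I\subset(0,1)$ any compact interval containing the support of $H$. Hence $V_m\le\Gamma_ma_{\rm h}$, and $V_0=a_{\rm h}$.

For part (ii), let $m$ be finite. The minimum $V_m$ is attained in the Hilbert space $\mathcal W_m$, and the minimizer satisfies
$$\sum_{r=0}^m\frac{2r+1}{(2r)!}\int a^{2r+1}\lambda^{(r)}f^{(r)}\,dH=V_m\int f\,dH,\qquad f\in\mathcal W_m.\tag{S1.2}$$
Suppose that $V_m=V_{m-1}$. Then $\lambda^{(m)}=0$, so $\lambda$ is a nonzero polynomial of some degree $d<m$. By density, (S1.2) extends to $f\in\mathcal W_d$, with the sum stopped at $d$. If $d=0$, it makes $a\lambda$ constant on $I$, which is impossible. If $d\ge1$, take $f=\delta^{-1}(a-\max I+\delta)_+^d$ and let $\delta\downarrow0$. The term $r=d$ has a nonzero limit, while all other terms vanish. This contradiction proves $V_{m-1}<V_m$. Finally, $\lambda=1-\delta(a-\overline a)$ has $\mathcal E_\infty=\overline a-2\delta\operatorname{var}_H(a)+O(\delta^2)$, so $V_\infty<\overline a$.

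For part (iii), substitute $\lambda(a)=V_0f(\log a)/a$, where $V_0=(a_+-a_-)/T$. The constraint becomes $\int f=T$ on an interval of length $T$, and
$$\frac{\mathcal E_m(\lambda)}{V_0}=\frac1T\sum_{r=0}^m\frac{2r+1}{(2r)!}\int(\mathsf D_rf)^2,\qquad\mathsf D_r=(\partial-1)\cdots(\partial-r).$$
For finite $m$, the minimizer has $\|f\|_2^2\le\Gamma_mT$ by part (i). Take a smooth cutoff $0\le\upsilon\le1$ that vanishes near the endpoints, equals one at distance at least $1$ from them, and has derivatives bounded independently of $T$. Integration by parts gives
$$\int\upsilon\,\mathsf D_rf=(-1)^rr!\,T+O(T^{1/2}).$$
Hence $T^{-1}\int(\mathsf D_rf)^2\ge(r!)^2-o(1)$, and $V_m/V_0\to\Gamma_m$. The case $m=\infty$ follows by monotonicity and part (i).

For $m=1$, (S1.2) becomes $\tfrac52f-\tfrac32f''=V_1/V_0$, with $f'=f$ at both endpoints. After centering the interval at zero, its solution is
$$f(y)=\frac{2V_1}{5V_0}\left\{1+\frac{3(\cosh\kappa y+\kappa\sinh\kappa y)}{2\cosh(\kappa T/2)}\right\}.$$
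The constraint $\int f=T$ gives (3.2). ∎

## S2. Algebra of two replicates

Both bounds depend on the polynomials
$$\Pi_r=(t+u)^r+(t-u)^r,\qquad v=(t^2+u^2)/2.$$
Each $\Pi_r$ is even in $u$, so we regard it as a polynomial in $(t,v)$. It is homogeneous of degree $r$ when $v$ is given degree two. In particular,
$$\Pi_3=12tv-4t^3,\qquad\Pi_4=8(v^2+2t^2v-t^4),\qquad\Pi_5=40tv^2-8t^5.$$
For a multi-index $\beta=(\beta_3,\beta_4,\beta_5)$, write $\Pi^\beta=\Pi_3^{\beta_3}\Pi_4^{\beta_4}\Pi_5^{\beta_5}$ and $\langle\beta\rangle=\beta_3+2\beta_4+3\beta_5$.

**Lemma S4.** *(i) Every product $R(t,v)$ of polynomials $\Pi_r$, $r\ge3$, satisfies $\partial_tR(1,1)=0$.*

*(ii) Let $q$ be odd and $1\le r\le(3q-1)/2$. Then $t^{2r+1}-(2r+1)tv^r$ is a linear combination of polynomials $v^l\Pi^\beta$ with $1\le\langle\beta\rangle\le q$.*

*Proof.* Along $v=1$, at the point $t=u=1$, we have $du/dt=-1$. There $t+u$ has derivative zero and $t-u$ vanishes. Thus $\partial_t\Pi_r(1,1)=0$, and the product rule gives (i).

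For each odd $d$ with $3\le d\le3q$, let $\beta(d)$ be
$$(d/3,0,0),\qquad((d-4)/3,1,0)\qquad\text{or}\qquad((d-5)/3,0,1),$$
according as $d\equiv0,1$ or $2\pmod3$. In these cases, $d$ is at most $3q$, $3q-2$ and $3q-4$, respectively, so $\langle\beta(d)\rangle\le q$. The polynomial $\Pi^{\beta(d)}(t,1)$ is odd, has degree exactly $d$, and has derivative zero at $1$. For $d=3,5,\ldots,2r+1$, these polynomials are therefore a basis of the $r$-dimensional space of odd polynomials of degree at most $2r+1$ with derivative zero at $1$. That space contains $t^{2r+1}-(2r+1)t$. Restoring the powers of $v$ by homogeneity gives (ii). ∎

## S3. Proofs of Theorem 1(ii) and Theorem 2

All error terms in this section are uniform over cosets and over tables with entries in $[-1,1]$ that satisfy Assumption 1.

### S3.1 Two results on complete randomization

**Lemma S5.** *Let $i_1,\ldots,i_n$ be sampled without replacement from the $N$ units. For $r\le d$ and $l\le n$, let $f_{rl}$ be a function of the unit with mean zero and $|f_{rl}|\le2$. Put $U_r=n^{-1/2}\sum_lf_{rl}(i_l)$, and let $U_r^*$ be its version under sampling with replacement. Then*
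$$\Big|\mathbb E\prod_{r\le d}U_r^*\Big|\le C_d,\qquad\Big|\mathbb E\prod_{r\le d}U_r-\mathbb E\prod_{r\le d}U_r^*\Big|\le C_d\frac nN.$$

*Proof.* Expand the product. Consider a term involving $e$ distinct sample positions, of which $e_1$ occur exactly once. Since $e\le(d+e_1)/2$, there are $O(n^{(d+e_1)/2})$ terms with a given $e_1$.

If $e_1=0$, the two expectations of the term are bounded and differ by $O(1/N)$. If $e_1\ge1$, its expectation with replacement is zero. Without replacement, inclusion–exclusion writes the sum over distinct units as a combination of unrestricted sums, indexed by partitions of the $e$ positions. A partition contributes zero if a position occurring once is alone in its block. Every other partition has at most $e-\lceil e_1/2\rceil$ blocks. The expectation is therefore $O(N^{-\lceil e_1/2\rceil})$. After normalization, these terms contribute $O(n^{e_1/2}N^{-\lceil e_1/2\rceil})=O(n/N)$. ∎

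**Lemma S6.** *Split a uniformly random ordering of the units into $J'\ge3$ lists of equal length $n$. If $f_j$ is a function of list $j$, then*
$$\operatorname{var}\Big(\sum_jf_j\Big)\le\frac{J'}{J'-1}\sum_j\operatorname{var}(f_j).$$

*Proof.* Given the unordered sets, the orders within the lists are independent. By the law of total variance, it suffices to consider centered functions of the sets.

Conditional expectation of a function of one set given another is the normalized adjacency operator of the Kneser graph. Its eigenvalues on the complement of the constants are
$$\rho_l=(-1)^l\prod_{i=0}^{l-1}\frac{n-i}{N-n-i},\qquad1\le l\le n$$
(Godsil and Royle, 2001, §9.4). Thus $|\rho_l|\le(J'-1)^{-l}$. Regard every $f_j$ as a function of one uniform $n$-subset, and let $f_{jl}$ be its component in eigenspace $l$. The variance equals
$$\sum_{l\ge1}\Big\{(1-\rho_l)\sum_j\|f_{jl}\|^2+\rho_l\Big\|\sum_jf_{jl}\Big\|^2\Big\}.$$
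For odd $l$, drop the last term. For even $l$, use $\|\sum_jf_{jl}\|^2\le J'\sum_j\|f_{jl}\|^2$. In both cases, the expression in braces is at most $\{1+1/(J'-1)\}\sum_j\|f_{jl}\|^2$. ∎

### S3.2 A bound for one-step estimators

Suppose that a design runs $J'\to\infty$ cosets with $n=N/J'$ units each, divided equally among the cells. Let
$$\widehat\tau/2=\widehat\theta+\frac1{J'n^{1/2}}\sum_jF_j(\widehat\theta),\qquad F_j(\theta+n^{-1/2}y)=\sum_{l=0}^dF_{jl}\,y^l,$$
where $d$ is fixed and $F_j$ depends only on the list of units in coset $j$.

**Lemma S7.** *Suppose that every $F_{jl}$ has bounded moments of all orders and that, for polynomials $\sigma^2$ and $\lambda$,*
$$\mathbb EF_{j0}=o(J'^{-1/2}),\qquad\mathbb EF_{j0}^2=\sigma^2(a_j)+o(1),\qquad\mathbb EF_{j1}=-\lambda(a_j)+o(1).\tag{S3.1}$$
*Then*
$$\|N^{1/2}(\widehat\tau/2-\theta)\|_2\le\Big\{\frac1{J'}\sum_j\sigma^2(a_j)\Big\}^{1/2}+C\Big|1-\frac1{J'}\sum_j\lambda(a_j)\Big|+o(1).\tag{S3.2}$$

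*Proof.* By (2.1) and Lemma S5 applied to all $N$ positions, $U=N^{1/2}(\widehat\theta-\theta)$ has bounded moments of all orders. With $\overline F_l=J'^{-1}\sum_jF_{jl}$,
$$N^{1/2}(\widehat\tau/2-\theta)=J'^{1/2}\overline F_0+U(1+\overline F_1)+\sum_{l\ge2}J'^{(1-l)/2}U^l\overline F_l.$$
The last sum tends to zero in $L^2$. Lemma S6 and (S3.1) bound the first term as required. Lemma S6 also shows that $\overline F_1-\mathbb E\overline F_1\to0$ in $L^2$, and bounded higher moments give convergence in $L^4$. Hölder's inequality then bounds the middle term. ∎

### S3.3 Proof of Theorem 1(ii)

We verify (S3.1) with $J'=J$, $n=2M$ and $\sigma^2=\sigma_m^2(\cdot;\lambda)$. Write $X=X_j(\theta)$ and $D=D_j$. By (2.1), both are normalized sums of centered variables. Lemma S5 shows that each joint moment is bounded and is within $O(1/J)$ of the corresponding moment of the version $(X^*,D^*)$ sampled with replacement.

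With replacement, the two observations in a cell are independent and identically distributed. Hence, as a formal power series,
$$\log\mathbb E\exp(tX^*+uD^*)=a^\circ v+\sum_{r\ge3}\varepsilon^{r-2}k_r\Pi_r,\tag{S3.3}$$
where $a^\circ=(1-1/N)a_j$, and $k_r$ is the average $r$th cumulant of the cells divided by $2\,r!$. Each $k_r$ is bounded.

*The bias.* For a polynomial $R$ in $(t,u)$, let
$$\mathcal L_a(R)=\mathbb E\big[\{R(\partial_x,\partial_d)\Psi\}(a^{1/2}Z,a^{1/2}Z')\big].$$
The expectation of a polynomial is obtained by applying the moment generating series, as a differential operator, to that polynomial at the origin. By (S3.3), $\mathbb E\Psi(X^*,D^*)$ is therefore a finite linear combination of terms $\mathcal L_{a^\circ}(R)$ with $R=\prod_i\Pi_{r_i}$ and $r_i\ge3$. The coefficient of such a term is $O(\varepsilon^{\sum_i(r_i-2)})$.

Since $\Psi$ is odd in $x$, the term vanishes when $R$ has even degree, including $R=1$. For odd degrees, note that $\mathbb E\Psi(x,a^{1/2}Z')=\psi(x,a)$. By (2.2) and the heat equation,
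$$\mathcal L_a(t^{2r+1})=(2r+1)\lambda^{(r)}(a)\quad(r\le m),\qquad\mathcal L_a(vR)=\partial_a\mathcal L_a(R).$$
If $R=\sum_{r\le l}\alpha_rt^{2r+1}v^{l-r}$ has degree $2l+1\le2m+1$, Lemma S4(i) gives
$$\mathcal L_a(R)=\lambda^{(l)}(a)\sum_r(2r+1)\alpha_r=\lambda^{(l)}(a)\,\partial_tR(1,1)=0.$$

Only products of odd degree at least $2m+3$ remain. For these, $\sum_i(r_i-2)$ is odd and is at least one third of the degree. Thus $\mathbb E\Psi(X^*,D^*)$ is $O(M^{-1/2})$, $O(M^{-(q+2)/2})$ or exactly zero in cases (a), (b) and (c) of Assumption 3. In each case,
$$\mathbb EF_{j0}=\mathbb E\Psi(X^*,D^*)+O(1/J)=o(J^{-1/2}).$$

*The other conditions.* Over random labelings, $D$ is a sum of independent symmetric terms bounded by $2\varepsilon$, with variance $\widehat a_j$. Its higher cumulants are $O(1/M)$. The average of $D^{2l}/(2l-1)!!$ is therefore $\widehat a_j^l+O(1/M)$.

The cell sample variances are bounded and unbiased, with covariances $O(1/N)$ between different cells. Hence $\widehat a_j-a_j\to0$ in every $L^r$, $r<\infty$. It follows that $F_{j0}-\psi(X,a_j)$ and $F_{j1}+\partial_x\psi(X,a_j)$ tend to zero in $L^2$. By (S3.3) and Lemma S5, each moment of $X$ is within $o(1)$ of that of $\mathcal N(0,a_j)$. Orthogonality of the Hermite polynomials gives the rest of (S3.1).

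On $\mathcal P_N(H,\eta)$, the two averages in (S3.2) are within $C\eta$ of their integrals under $H$. This proves the bound for $\widehat\tau_{m,\lambda}$. Taking the infimum over $\lambda$ and using part (i) gives the limit of $R_N$. ∎

### S3.4 Proof of Theorem 2

Condition on $\mathcal J$, and apply Lemma S7 with $J'=J/2$, $n=4M$ and
$$F_j(\vartheta)=\tfrac12M^{1/2}\sum_{l=1}^4\lambda(\widehat a_{j,-l})(\overline W_{jl}-\vartheta).$$
Let $f(i)=M^{-1}\sum_{z\in\mathcal C_j}\{W_i(z)-\mu(z)\}$. Let $A$ be the $3M$ units in coset $j$ whose label is not $l$. Given these units and their positions, $\widehat a_{j,-l}$ is fixed and $M^{1/2}(\overline W_{jl}-\theta)$ has mean
$$-\frac{M^{1/2}}{N-3M}\sum_{i\in A}f(i).$$
This has $L^2$ norm $O(M/N)$, so $\mathbb EF_{j0}=O(1/J)$. Consistency of $\widehat a_{j,-l}$ and Lemma S5 give the other conditions, with $\sigma^2(a)=a\lambda(a)^2$.

It remains to average over $\mathcal J$. For bounded numbers $b_j$,
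$$\frac2J\sum_{j\in\mathcal J}b_j-\frac1J\sum_{j=1}^Jb_j=\frac\varsigma J\sum_{j=1}^J\chi_j(w)b_j.$$
By Parseval's identity, the right-hand side has mean square at most $\max_jb_j^2/(J-1)$. Apply this to $\sigma^2(a_j)$ and $\lambda(a_j)$, square (S3.2), and take expectations. Proposition 1(i) gives the last statement of the theorem. ∎

## S4. Proofs of the lower bounds

We place a prior on binary tables and perturb it along with $\theta$. Priors on nuisance parameters are a standard way to show that an information bound is unattainable; see Ritov and Bickel (1990). The perturbation constructed here changes the distribution of the third, fourth and fifth moments of the cell means.

### S4.1 Binary cosets

Take $M\ge8$, so that $8$ divides $M$. For $-1<\mu_1<\cdots<\mu_8<1$ with sum zero, let
$$s_r=\frac18\sum_{i=1}^8\mu_i^r,\qquad a=1-s_2,\qquad\omega=(a,s_3,\ldots,s_8)=(a,s).$$
The first eight power sums determine the $\mu_i$, and their Jacobian is a nonzero multiple of a Vandermonde determinant. Thus $\omega$ ranges over an open set $\Omega\subset\mathbb R^7$, on which each $\mu_i$ is smooth. Symmetric choices of the $\mu_i$ show that every $a\in(0,1)$ occurs.

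Give each mean $\mu_i$ to $M/8$ cells, in uniformly random order. In every cell, draw two independent $\pm1$ variables with that mean. Let $P_\omega$ be the mass function of
$$X=\varepsilon\sum_z(W_{z1}+W_{z2}),\qquad\widehat a=\varepsilon^2\sum_z(W_{z1}-W_{z2})^2.$$
This pair records the numbers of cells with zero, one and two positive outcomes. Given these numbers, all outcome arrays are equally likely, whatever the means. The pair is therefore sufficient. Hoeffding's inequality gives
$$P_\omega(|X|>x)\le2e^{-x^2/2},\qquad P_\omega(|\widehat a-a|>x)\le2e^{-Mx^2/2}.\tag{S4.1}$$

The transform $\Phi_\omega(t,\zeta)=\mathbb E\exp(tX+\zeta\widehat a)$ equals $\prod_i\Theta_{\mu_i}(2\varepsilon t,4\varepsilon^2\zeta)^{M/8}$, where
$$\Theta_\mu(x,y)=\frac{\cosh x+e^y}2+\mu\sinh x+\mu^2\,\frac{\cosh x-e^y}2.$$
Near the origin, factor this as $A(1+\alpha_1\mu)(1+\alpha_2\mu)$. Set $u^2=2\zeta$, so that $v=t^2/2+\zeta$. At $(x,y)=(2\varepsilon t,4\varepsilon^2\zeta)$,
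$$A=1+2\varepsilon^2v+O(\varepsilon^4),\quad\alpha_1+\alpha_2=2\varepsilon t+O(\varepsilon^3),\quad\alpha_1\alpha_2=\varepsilon^2(t^2-u^2)+O(\varepsilon^4).$$
Consequently $\alpha_1^r+\alpha_2^r=\varepsilon^r\Pi_r+O(\varepsilon^{r+2})$, and
$$\log\Phi_\omega=\frac1{2\varepsilon^2}\Big\{\log A+\sum_{r\ge2}\frac{(-1)^{r-1}}r\,s_r(\alpha_1^r+\alpha_2^r)\Big\}=av+\sum_{l\ge1}\varepsilon^l\Lambda_l.\tag{S4.2}$$
Each $\Lambda_l$ is a homogeneous polynomial of degree $l+2$ in $(t,v)$, with coefficients smooth in $\omega$. Define polynomials $E_l$ by the series $\Phi_\omega=e^{av}\sum_{l\ge0}\varepsilon^lE_l$.

Let $\partial^\beta$ denote differentiation in the coordinates $(s_3,s_4,s_5)$. We claim that, for constants $\kappa_\beta\ne0$,
$$\partial^\beta E_l=0\quad(l<\langle\beta\rangle),\qquad\partial^\beta E_{\langle\beta\rangle}=\kappa_\beta\Pi^\beta.\tag{S4.3}$$
For $r=3,4,5$, the leading term of $\partial_{s_r}\log\Phi_\omega$ is $(-1)^{r-1}\varepsilon^{r-2}\Pi_r/(2r)$. By Newton's identities, every $s_n$ is a polynomial in $s_2,\ldots,s_8$, homogeneous of degree $n$ when $s_r$ has degree $r$. Hence $\partial^\beta s_n=0$ unless $n\ge\langle\beta\rangle+2|\beta|$. For $|\beta|\ge2$, (S4.2) then gives $\partial^\beta\log\Phi_\omega=O(\varepsilon^{\langle\beta\rangle+2})$. In the chain rule for $\partial^\beta\Phi_\omega$, only the product of first derivatives contributes at order $\varepsilon^{\langle\beta\rangle}$, and nothing contributes at a lower order. This proves (S4.3).

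### S4.2 An expansion for mixtures

Let $\phi_b$ be the $\mathcal N(0,b)$ density. By the *transform* of $f(x,b)$ we mean $\iint e^{tx+\zeta b}f(x,b)\,dx\,db$. For $c\in C_c^\infty(0,1)$, integration by parts shows that
$$(-1)^lc^{(l)}(b)\,b^{-r}\mathrm{He}_r(x;b)\phi_b(x)\quad\text{has transform}\quad t^rv^l\int c(a)e^{av}\,da.\tag{S4.4}$$
For an integrable, possibly signed function $\rho$ on $\Omega$, write $P_\rho=\int P_\omega\,\rho(\omega)\,d\omega$.

**Lemma S8.** *Fix $\rho\in C_c^\infty(\Omega)$, and let $f_l$ have transform $\int e^{av}E_l\,\rho(\omega)\,d\omega$. For every $L$, uniformly over the possible values $(x,b)$ of $(X,\widehat a)$,*
$$P_\rho(x,b)=16\varepsilon^3\Big\{\sum_{l<L}\varepsilon^lf_l(x,b)+O(\varepsilon^L)\Big\}.$$
*Each $f_l$ is a Schwartz function, and $|f_l(x,b)|\le C_l(1+|x|)^{3l}\phi_b(x)$ for $b>0$.*

*Proof.* The last statement follows from (S4.4), since $E_l$ has degree at most $3l$.

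The integers $X/(2\varepsilon)$ and $\widehat a/(4\varepsilon^2)$ have an even sum. Fourier inversion on this lattice gives
$$\frac{P_\rho(x,b)}{16\varepsilon^3}=\frac1{4\pi^2}\iint e^{-i\xi_1x-i\xi_2b}\Big\{\int\Phi_\omega(i\xi_1,i\xi_2)\rho(\omega)\,d\omega\Big\}d\xi_1\,d\xi_2,$$
over $|\xi_1|\le\pi/(4\varepsilon)$ and $|\xi_2|\le\pi/(4\varepsilon^2)$.

The function $\Theta_\mu(ix,iy)$ is the characteristic function of a distribution on $(1,0)$, $(-1,0)$ and $(0,1)$. Its three probabilities are bounded below on the support of $\rho$. On $|x|\le\pi/2$, $|y|\le\pi$, it has modulus one only at the origin, and the distribution has a nonsingular covariance matrix. Therefore
$$|\Phi_\omega(i\xi_1,i\xi_2)|\le\exp\{-c(\xi_1^2+\varepsilon^2\xi_2^2)\}.$$
Put $\delta=1/9$ and divide the domain into three parts.

First, suppose that $|\xi_1|>\varepsilon^{-\delta}$ or $|\xi_2|>\varepsilon^{-1-\delta}$. The last bound makes the contribution smaller than every power of $\varepsilon$.

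Second, suppose that $|\xi_1|\le\varepsilon^{-\delta}$ and $\varepsilon^{-3\delta}<|\xi_2|\le\varepsilon^{-1-\delta}$. The function $\frac18\sum_i\log\Theta_{\mu_i}(x,y)-ay/2$ and all its derivatives in $\omega$ are $O(|x|^2+|y|^2)$ near the origin. Hence $\Phi_\omega=e^{i\xi_2a}e^B$, where $|e^B|\le1$ and every derivative of $B$ in $a$ is $O(\varepsilon^{-2\delta})$. Integrating by parts $r$ times in $a$ bounds the inner integral by $C_r(\varepsilon^{-2\delta}/|\xi_2|)^r\le C_r\varepsilon^{r\delta}$. This contribution is also smaller than every power of $\varepsilon$.

Third, suppose that $|\xi_1|\le\varepsilon^{-\delta}$ and $|\xi_2|\le\varepsilon^{-3\delta}$. Cauchy's estimates for $\log\Theta_\mu$ give $|\Lambda_l|\le(C\varepsilon^{-1/6})^{l+2}$. Thus $\exp(\sum_ly^l\Lambda_l)$ is bounded for complex $|y|\le\varepsilon^{1/2}$, and $|E_l|\le C\varepsilon^{-l/2}$ for all $l$. Since $|e^{av}|\le1$, truncating the series for $\Phi_\omega$ after $l=2L$ causes an error $O(\varepsilon^{L+1/2})$. This part of the domain has area $4\varepsilon^{-4/9}$, so the integrated error is $O(\varepsilon^L)$.

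The Fourier transforms of the $f_l$ are Schwartz functions. We may therefore extend their integrals to the plane with negligible error, and invert them. The terms $L\le l\le2L$ are $O(\varepsilon^L)$. ∎

### S4.3 The perturbation

Let $H$ be smooth, with density $h$ on $I$. Fix an odd $q\geq1$, an integer $m'\le(3q-1)/2$, and $c_1,\ldots,c_{m'}\in C_c^\infty(\operatorname{int}I)$. Define $\ell_0(x,b)=x/\max(b,\min I)$ and
$$\ell_1(x,b)=\frac1{h(b)}\sum_{r=1}^{m'}\Big\{c_r(b)\frac{\mathrm{He}_{2r+1}(x;b)}{b^{2r+1}}-(-1)^r(2r+1)c_r^{(r)}(b)\frac xb\Big\},$$
with $\ell_1=0$ for $b\notin I$.

**Lemma S9.** *There are a compactly supported probability density $\pi$ on $\Omega$ with $a$-marginal $h$, and functions $\nu_M\in C_c^\infty(\Omega)$, such that*
$$\int\nu_M(a,s)\,ds=0,\qquad|\nu_M|\le C\varepsilon^{-q}\pi,\qquad\Big\|\frac{P_{\nu_M}}{P_\pi}-\ell_1\Big\|_{L^2(P_\pi)}\to0.$$

*Proof.* Choose finitely many open boxes with closures in $\Omega$ whose $a$-projections cover $I$. In the $s$-coordinates of each box, choose two compactly supported smooth probability densities, the first positive on the support of the second. Combine them by a partition of unity in $a$. This gives nonnegative $\varrho_0,\varrho_1\in C_c^\infty(\Omega)$ with
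$$\int\varrho_0(a,s)\,ds=\int\varrho_1(a,s)\,ds=1\quad(a\in I),\qquad|\partial^\beta\varrho_1|\le C_\beta\varrho_0.$$
Set $\pi=h\varrho_0$.

By (S4.4), the transform of $\ell_1(x,b)h(b)\phi_b(x)$ is
$$\sum_{r=1}^{m'}\{t^{2r+1}-(2r+1)tv^r\}\int c_r(a)e^{av}\,da.$$
Apply Lemma S4(ii) and absorb the powers of $v$ by integration by parts. The transform becomes $\sum_\beta\Pi^\beta\int\widetilde c_\beta(a)e^{av}\,da$, where $1\le\langle\beta\rangle\le q$ and $\widetilde c_\beta\in C_c^\infty(\operatorname{int}I)$. Define
$$\nu_M(\omega)=\sum_\beta\kappa_\beta^{-1}\varepsilon^{-\langle\beta\rangle}\,\widetilde c_\beta(a)\,(-1)^{|\beta|}\partial^\beta\varrho_1(\omega).$$
The first two assertions follow at once.

Choose a compact interval $I_0\subset\operatorname{int}I$ whose interior contains the supports of all the $c_r$. Let
$$\mathcal S=\{(x,b):b\in I_0,\ x^2\le(4q+2)\log(1/\varepsilon)\}.$$
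On $\mathcal S$, $\phi_b(x)$ is bounded below by a fixed power of $\varepsilon$. We can therefore take $L$ in Lemma S8 so large that $\varepsilon^{L-q}=O\{\varepsilon\phi_b(x)\}$ there.

Apply Lemma S8 to each fixed function $\widetilde c_\beta(-1)^{|\beta|}\partial^\beta\varrho_1$. Integration by parts in $s$ and (S4.3) show that its terms with $l<\langle\beta\rangle$ vanish. Its next term has transform $\kappa_\beta\Pi^\beta\int\widetilde c_\beta e^{av}\,da$. Hence, uniformly over the possible values in $\mathcal S$,
$$P_{\nu_M}(x,b)=16\varepsilon^3h(b)\phi_b(x)\{\ell_1(x,b)+O(\varepsilon^{1/2})\}.$$

For $P_\pi$, take a cutoff $\upsilon\in C_c^\infty(\operatorname{int}I)$ equal to one near $I_0$, and apply Lemma S8 to $\upsilon(a)\pi(\omega)$. By (S4.1), $(1-\upsilon)\pi$ contributes $O(e^{-cM})$ on $\mathcal S$. Thus, on the same set,
$$P_\pi(x,b)=16\varepsilon^3h(b)\phi_b(x)\{1+O(\varepsilon^{1/2})\}.$$
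Since $\ell_1$ is bounded on $\mathcal S$ by a power of $\log(1/\varepsilon)$, we obtain $P_{\nu_M}/P_\pi-\ell_1\to0$ uniformly there.

Outside $\mathcal S$, use $|P_{\nu_M}|\le C\varepsilon^{-q}P_\pi$ and (S4.1):
$$\sum_{\mathcal S^c}\frac{P_{\nu_M}^2}{P_\pi}\le C\varepsilon^{-q}\int|\nu_M(\omega)|P_\omega(\mathcal S^c)\,d\omega\le C\varepsilon^{-2q}(\varepsilon^{2q+1}+e^{-cM})\to0.$$
Finally, $\ell_1$ vanishes for $b\notin I_0$ and grows polynomially in $x$. Hence $\sum_{\mathcal S^c}\ell_1^2P_\pi\to0$ by (S4.1). ∎

### S4.4 Local asymptotic normality

For small $\vartheta$, replace each $\mu_i$ by $\tanh(\operatorname{artanh}\mu_i+\gamma)$, choosing $\gamma$ so that the eight means average to $\vartheta$. Uniformly on the support of $\pi$, $\gamma=\vartheta/a+O(\vartheta^2)$. The resulting law $P_{\omega,\vartheta}$ of $(X,\widehat a)$ has density proportional to $\exp(\gamma X/\varepsilon)$ with respect to $P_\omega$. For $\vartheta=y_0N^{-1/2}$, (S4.1) gives
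$$\frac{P_{\omega,\vartheta}}{P_\omega}=1+\frac{y_0X}{J^{1/2}a}+O(1/J)\quad\text{in }L^2(P_\omega).\tag{S4.5}$$

Call a fixed $y=(y_0,y_1)$ *admissible* if $|y_1|J^{-1/2}|\nu_M|\le\pi$ for all large $N$. Every $y$ is admissible if $J/M^q\to\infty$. If only $\liminf J/M^q>0$, every $y$ with sufficiently small $|y_1|$ is admissible. For admissible $y$, define
$$\pi_y=\pi+y_1J^{-1/2}\nu_M,\qquad Q_y=\int P_{\omega,\,y_0N^{-1/2}}\,\pi_y(\omega)\,d\omega.$$
The function $\pi_y$ is a probability density with $a$-marginal $h$.

Under the joint law $\pi(\omega)P_\omega$, the ratio $Q_y/P_\pi$ is the conditional expectation of $(\pi_y/\pi)(P_{\omega,\vartheta}/P_\omega)$ given $(X,\widehat a)$. Under the same law, $X/a-\ell_0(X,\widehat a)\to0$ in $L^2$. Put $\Delta=y_1J^{-1/2}P_{\nu_M}/P_\pi$. Since $0\le\pi_y/\pi\le2$, (S4.5) gives
$$Q_y/P_\pi=1+\Delta+y_0J^{-1/2}\ell_0(1+\Delta)+o(J^{-1/2})\quad\text{in }L^2(P_\pi).$$
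Here $|\Delta|\le1$, $\Delta\to0$ in probability, and $\ell_0$ is bounded in $L^4$. Thus $\ell_0\Delta\to0$ in $L^2$, and Lemma S9 yields
$$Q_y/P_\pi=1+J^{-1/2}(y_0\ell_0+y_1\ell_1)+o(J^{-1/2})\quad\text{in }L^2(P_\pi).\tag{S4.6}$$

Under $P_\pi$, the pair $(X,\widehat a)$ converges in distribution to the law with density $h(b)\phi_b(x)$. Both scores have bounded moments of all orders and have mean zero in the limit. Expand the logarithm in (S4.6), noting that the left-hand side has mean exactly one. For $J$ independent cosets, Lyapunov's theorem gives
$$\log\frac{dQ_y^{\otimes J}}{dQ_0^{\otimes J}}=y^\top S_N-\tfrac12y^\top\mathcal Iy+o_P(1),\qquad S_N\to\mathcal N(0,\mathcal I)\tag{S4.7}$$
under $Q_0^{\otimes J}$. Here $\mathcal I$ is the Gram matrix of $(\ell_0,\ell_1)$ under $h(b)\phi_b(x)$.

### S4.5 Finite populations and the proof of Theorem 1(i) and (iii)

We now turn this experiment into a prior on fixed tables. Draw $\omega_1,\ldots,\omega_J$ independently from $\pi_y$. In coset $j$, allot the eight tilted means to the cells at random, as above.

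Round each cell mean up or down to a multiple $\mu(z)$ of $2/N$. Do this so that, in every coset, $\sum_zN\mu(z)/2$ equals the same integer nearest to $NM\vartheta/2$. This is possible because that integer lies between the sum of the floors and the sum of the ceilings. Then (2.1) holds exactly, and
$$N^{1/2}\tau(k)=2y_0+o(1).$$
Independently for each cell, set $W_i(z)=1$ on a uniformly random set of $N\{1+\mu(z)\}/2$ units, and $W_i(z)=-1$ elsewhere. Put $Y_i(z)=g_k(z)W_i(z)$.

Uniformly in $j$, $a_j$ differs by $o(1)$ from the first coordinate of $\omega_j$, and these coordinates are independent draws from $H$. For each $\eta>0$, the table therefore belongs to $\mathcal P_N(H,\eta)$ with probability tending to one.

Under this prior, the observed outcomes, listed by cell, are independent of the assignment. Given the means, the cells are independent, and each supplies a sample of size two without replacement from its column. Its four outcome probabilities differ by $O(1/N)$ from those of two independent draws with the unrounded mean. The latter probabilities are bounded away from zero. The Kullback–Leibler divergence is thus $O(N^{-2})$ per cell and $O(1/N)$ in total. By Pinsker's inequality and sufficiency, lower bounds for bounded losses transfer from the experiment $Q_y^{\otimes J}$ to the randomized experiment.

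We use the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) in the following form. Suppose that a family indexed by $y\in\mathbb R$ is locally asymptotically normal with information $\iota>0$. For any estimators $T_N$ and any bounded, continuous, nondecreasing $\mathsf L\ge0$,
$$\sup_{F\text{ finite}}\liminf_N\max_{y\in F}\mathbb E_y\mathsf L(|T_N-y|)\ge\mathbb E\,\mathsf L(\iota^{-1/2}|Z|).$$

First let $H$ be smooth, and choose $c_1,\ldots,c_{m'}$ by Lemma S2. In case (a) of Assumption 3, $m'=0$ and $\nu_M=0$. In case (b), use the given $q$. In case (c), take any odd $q$ with $(3q-1)/2\ge m'$. In all three cases, every $y$ is admissible.

Restrict (S4.7) to $y_0=y_1$. By orthogonality of the Hermite polynomials, the information $\|\ell_0+\ell_1\|^2$ is the left-hand side of (S1.1). It is positive because $\int c_0=1$. Apply the minimax theorem to $T_N=N^{1/2}\widehat\tau/2$, and let $\delta\downarrow0$ in Lemma S2. For every sequence of estimators,
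$$\liminf_N\sup_{\mathcal P_N(H,\eta)}\mathbb E\,\mathsf L\{N^{1/2}|\widehat\tau-\tau(k)|\}\ge\mathbb E\,\mathsf L\{2V_m(H)^{1/2}|Z|\}.\tag{S4.8}$$
For general $H$, take $H'$ from Lemma S3 with $\delta<\eta/2$. Since $\mathcal P_N(H',\eta/2)\subseteq\mathcal P_N(H,\eta)$, letting $\delta\downarrow0$ gives (S4.8) again. Only binary tables were used.

Part (i) follows by taking $\mathsf L(x)=\min(x^2,C)$ and letting $C\to\infty$.

For part (iii), let $\widehat\tau$ be the midpoint of the interval. Uniformly and asymptotically, $N^{1/2}|\widehat\tau-\tau(k)|$ exceeds $2z_{\alpha/2}V^{1/2}$ with probability at most $\alpha$. In (S4.8), let $\mathsf L$ increase to the indicator of $(2z_{\alpha/2}V^{1/2},\infty)$. This gives
$$\mathbb P\big[|Z|>z_{\alpha/2}\{V/V_m(H)\}^{1/2}\big]\le\alpha,$$
so $V\ge V_m(H)$. ∎

### S4.6 Proof of Corollary 1

Suppose that $\liminf J/M>0$. Take $q=m'=1$ and a nonzero $c_1\ge0$. There is $y^*>0$, not depending on $\eta$, such that $(y_0,\pm y^*)$ is admissible for every $y_0$. Under the limiting law,
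$$\|\ell_0\|^2=1/V_0(H),\qquad\langle\ell_0,\ell_1\rangle=3\int\frac{c_1'(b)}b\,db=3\int\frac{c_1(b)}{b^2}\,db>0.$$
Write $\ell_1=\rho\ell_0+\ell_\perp$, with $\rho>0$ and $\ell_\perp$ orthogonal to $\ell_0$. By (S4.7), the limit experiment consists of two independent observations with laws
$$\mathcal N\{y_0+\rho y_1,V_0(H)\}\qquad\text{and}\qquad\mathcal N(y_1\|\ell_\perp\|,1).$$

Give $y_1$ the uniform prior on $\{\pm y^*\}$. Its Bayes squared-error risk $r^*$ from the second observation is positive. Independently, give $y_0+\rho y_1$ a finitely supported prior whose Bayes risk from the first observation exceeds $V_0(H)-\delta$. Such priors exist for every $\delta>0$, by approximation of a diffuse normal prior. The two quantities remain independent under the posterior, so the Bayes risk for $y_0$ exceeds $V_0(H)-\delta+\rho^2r^*$.

For a finitely supported prior, the Bayes risk is the expectation of a nonnegative continuous function of finitely many likelihood ratios. By (S4.7) and the portmanteau theorem, its lower limit is at least its value in the limit experiment. Estimators may be truncated to a bounded interval whose interior contains the possible values of $y_0$, so the transfer in §S4.5 applies. Letting $\delta\downarrow0$ proves the first assertion with $c=4\rho^2r^*$.

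Finally, $J/M=2^{2p-K}$. If this ratio tends to zero, Theorem 1 gives the limit $4V_0(H)$. Otherwise, the first assertion applies along a subsequence. ∎
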